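# Decentralized Learning of Generalized Quantal Response Equilibrium in Large Two-Player Rank-k Games: The Minimax Exponent under Noisy Bandit Feedback Is (k+3)/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized learning of Generalized Quantal Response Equilibrium (GQRE) in two-player $n\times n$ games of rank $k$, where the centered sum of the payoff matrices has rank at most $k$. These games are generally not monotone, and each payoff matrix may have full rank. Each player sees only its own actions and noisy rewards. For every fixed $k\ge1$ and arbitrary convex penalties, we give an algorithm that outputs an $\varepsilon$-GQRE after $\tilde O(n\,\varepsilon^{-(k+3)/2})$ plays. The players share a clock and know $k$, but they need no message channel, shared randomness, or knowledge of the low-rank factors. We prove a matching lower bound for small $\varepsilon$ and $n\ge\varepsilon^{-k/2}$, even against a centralized learner. It holds whenever the penalties are small, which includes Nash equilibrium and logit equilibrium with rationality at least $(\log n)/\varepsilon$. In this regime, up to logarithms, rank one is as easy as zero-sum, each further unit of rank costs a factor $\varepsilon^{-1/2}$, and decentralization costs nothing.

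## 1 Introduction

Agents that interact repeatedly often know little about one another. An agent may see only its own rewards, and may not know whether it faces an exact optimizer or a boundedly rational player. Zhao, Shukla, Jain and Subramanian (2025) model this situation by the Generalized Quantal Response Equilibrium, in which each agent trades expected payoff against a convex penalty of its own choice. They ask whether agents can reach such an equilibrium from bandit feedback.

Their guarantee, a gap of $O(\log T/T)$ from order $T^4$ plays, assumes that the penalties make the game strongly monotone. They also run experiments on the rank-$k$ games of Kannan and Theobald (2010), a hierarchy that starts at zero-sum games and eventually contains every bimatrix game. In any game of positive rank, the monotonicity assumption fails once the players' common rationality level is high enough.

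In this paper we determine the cost of learning at each fixed level of this hierarchy. For $k\ge1$, small $\varepsilon$, $n\ge\varepsilon^{-k/2}$ and noisy rewards, the number of plays needed in the worst case over games and penalties is
$$\tilde\Theta\big(n\,\varepsilon^{-(k+3)/2}\big).$$
This is the product of $n/\varepsilon^2$, the cost of one zero-sum game, and $\varepsilon^{-(k-1)/2}$, the cost of a $k$-dimensional fixed-point search at resolution $\sqrt\varepsilon$.

Our contributions are three-fold:

1. We give a decentralized algorithm that attains this bound for all $n$ and all convex penalties, without smoothness, monotonicity or uniqueness of equilibrium (Theorem 3.1).
2. We prove that no centralized learner does better in the regime above (Theorem 4.1).
3. We show that two players who see only their own rewards can, in any bimatrix game, quickly find either an approximate GQRE or a way to signal to each other (Lemma 3.1).

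**Related Work.** For known payoff matrices, Kannan and Theobald (2010) gave an approximation scheme for fixed rank using the grid method of Vavasis (1992). Alon et al. (2013) obtained time $(1/\varepsilon)^{O(k)}\mathrm{poly}(n)$. Exact equilibria can be computed in polynomial time for rank one (Adsul et al., 2021) and are PPAD-hard for rank three (Mehta, 2014). Both works connect low rank to low-dimensional fixed points. All of these algorithms read the payoff matrices, and estimating every entry takes order $n^2/\varepsilon^2$ plays.

For learning, $\tilde O(n/\varepsilon^2)$ plays suffice in zero-sum games (Grigoriadis and Khachiyan, 1995; Auer et al., 2002). General games need $n^{2-o(1)}$ payoff queries at a small constant $\varepsilon$ (Göös and Rubinstein, 2018). Closest to our setting, Patris and Panageas (2024) learn Nash equilibria of rank-one games with an optimistic method that uses full gradients. We know of no published bound for rank $k\ge2$ that is nearly linear in $n$, and no lower bound that identifies the exponent of $\varepsilon$.

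Our proofs adapt several known ideas:

- implicit exploration (Kocák et al., 2014; Neu, 2015);
- signaling through rewards in multi-player bandits (Boursier and Perchet, 2019);
- skeleton approximation (Goreinov et al., 1997) and determinant potentials (Dani et al., 2008);
- the parametrization of monotone graphs by Minty (1962);
- bisection for fixed points (Hirsch et al., 1989; Chen and Deng, 2008).

The lower bound rests on a theorem of Chen and Teng (2007). Babichenko (2016) earlier transferred fixed-point query bounds to games with many players.

## 2 Generalized Quantal Response Equilibrium in Rank-k Games

**Notation.** Let $n\ge2$, let $\Delta$ be the simplex in $\mathbb R^n$ with vertices $e_i$, and let $|\cdot|$ be the Euclidean norm. Under a profile $z=(x,y)\in\Delta^2$ the players receive $x^\top Ay$ and $x^\top By$, where $A,B\in[0,1]^{n\times n}$.

Player $i$ has a rationality parameter $\lambda_i>0$ and a proper closed convex penalty $f_i:\Delta\to\mathbb R\cup\{+\infty\}$. Put
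$$g_i=f_i/\lambda_i,\qquad g(z)=g_1(x)+g_2(y),\qquad F(z)=-(Ay,\;B^\top x).$$
A *response* of player $i$ to a vector $v$ is a maximizer of $\langle v,\cdot\rangle-g_i$. A *difference* is a vector $x-x'$ with $x,x'\in\Delta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$. The notation $\tilde O$ also hides powers of $\log(n/\varepsilon\delta)$, where $\delta$ is the failure probability.

**Definition 2.1 ($\varepsilon$-GQRE).** A profile $(x,y)$ is an $\varepsilon$-GQRE if $x$ maximizes $\langle Ay,\cdot\rangle-g_1$ to within $\varepsilon$ and $y$ maximizes $\langle B^\top x,\cdot\rangle-g_2$ to within $\varepsilon$.

This is the definition of Zhao et al. (2025), with each gap divided by $\lambda_i$ so that $\varepsilon$ is in payoff units. Zero penalties give $\varepsilon$-Nash equilibria. Entropy penalties give approximate logit equilibria (McKelvey and Palfrey, 1995).

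**Definition 2.2 (Rank).** The *rank* of the game is the rank of the matrix
$$C_{ij}=(e_i-e_1)^\top(A+B)(e_j-e_1)\in[-4,4].$$

This rank is at most $\operatorname{rank}(A+B)$, and normalizing payoffs to $[0,1]$ by a common affine map does not change it. For differences $p,q$ we have $p^\top Cq=p^\top(A+B)q$. Hence
$$\langle F(z)-F(z'),z-z'\rangle=-(x-x')^\top C\,(y-y').\tag{1}$$

**Remark 2.1.** If $C\ne0$, the right side of (1) takes both signs. For fixed smooth penalties and large $\lambda_1=\lambda_2$, the penalized game is therefore not monotone, and Assumption 2.2 of Zhao et al. (2025) fails.

## 3 Learning a GQRE

**Payoff access via bandit feedback.** In each *play*, the players submit mixed strategies, from which actions $i$ and $j$ are drawn independently. Player 1 sees $i$ and a reward in $[0,1]$ whose mean, given $(i,j)$ and the past, is $A_{ij}$. Player 2 sees $j$ and such a reward with mean $B_{ij}$. Noiseless rewards, as in Zhao et al. (2025), are a special case.

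Each player knows $n,k,\varepsilon,\delta$, its role, its own $g_i$, and the number of plays so far. At the end, each outputs its own strategy. The lemmas below hold on the event that all concentration bounds used are valid. Appendix A.4 bounds the probability of its complement.

**Lemma 3.1 (Equilibrium or channel).** *In any bimatrix game, after $\tilde O(n/\varepsilon^2)$ plays, one of the following holds, and both players know which.*

1. *They hold an $\varepsilon$-GQRE.*
2. *Each can send bits to the other, at a cost of $\tilde O(\varepsilon^{-2})$ plays per bit.*

Assume the second case from now on, and call a quantity *public* if both players know it. Let $\eta=\varepsilon/c_*$, where $c_*=c_*(k)$ is a large constant.

Suppose player 1 holds $p=x-x'$ and player 2 holds $q=y-y'$. By repeating the four profiles in $\{x,x'\}\times\{y,y'\}$, they estimate $p^\top Aq$ and $p^\top Bq$, and then exchange the rounded results. We call this a *measurement* of $p^\top Cq$. At accuracy $\eta$ divided by a polylogarithmic factor, it costs $\tilde O(\varepsilon^{-2})$ plays.

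**Algorithm Design.** The players cannot afford to learn $C$ entrywise, because even a rank-one matrix can hide a single nonzero entry. They instead keep a public guess $\hat C$ and revise it only when it is refuted. A *witness* is a pair of differences $(p,q)$, held by players 1 and 2 respectively, with
$$|p^\top(C-\hat C)q|\ge\eta .$$

**Lemma 3.2 (Few witnesses).** *There is a rule that builds a public matrix $\hat C$ of rank $r\le k$ from a list of $m$ pairs of differences, using $2nm+m^2$ measurements, with two properties.*

1. *If each pair appended to the list is a witness for the current $\hat C$, then $m=O(\log(1/\eta))$ throughout.*
2. *From $\hat C$ the players obtain either a witness or a public factorization $\hat C=UV^\top$ with $U\in[-2,2]^{n\times r}$ and $V\in[-5,5]^{n\times r}$.*

Given the factorization, define the features $\Phi z=(U^\top x,V^\top y)\in\mathbb R^{2r}$. For a *subsidy* $s\in\mathbb R^{2r}$, define the gap function
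$$\Gamma(z,s)=\sup_{u\in\Delta^2}\ \big\{\langle F(z)-\Phi^\top s,\;z-u\rangle+g(z)-g(u)\big\}.$$
The value $\Gamma(z,0)$ is the sum of the two gaps in Definition 2.1.

Our basic step fixes a public target $\omega=(\omega_1,\omega_2)\in\mathbb R^{2r}$. The players temporarily adopt the extra penalties $\frac12|U^\top x-\omega_1|^2$ and $\frac12|V^\top y-\omega_2|^2$, and learn independently. These are vector versions of the squared distance penalty listed by Zhao et al. (2025). Put $R=6\sqrt k$.

**Lemma 3.3 (Penalized play).** *For $|\omega|\le2\sqrt k(R+1)$, there is a procedure* Play$(\omega)$ *that uses $\tilde O(n/\varepsilon^2)$ plays and returns a witness or a* record $(z,\omega,w,s)$. *In a record, each player holds its part of $z$, the vectors $w$ and $s$ are public, and*
$$|w-\Phi z|\le\eta,\qquad |w|\le R,\qquad s=\omega-w,\qquad\Gamma(z,s)\le(5+2R)\eta .$$

For two records, write $\partial z=z-z'$, $\partial w=w-w'$, and so on. To *check* the pair, the players measure $\partial x^\top C\,\partial y$ to accuracy $\eta$ and compare it with the public number $\langle\partial w_1,\partial w_2\rangle$. That number is within $8R\eta$ of $\partial x^\top\hat C\,\partial y$. So a discrepancy above $(8R+2)\eta$ makes $(\partial x,\partial y)$ a witness. Otherwise the records are *consistent*, meaning that
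$$\big|\partial x^\top C\,\partial y-\langle\partial w_1,\partial w_2\rangle\big|\le(8R+3)\eta.\tag{2}$$

We want a record with $s=0$, which is a problem in $2r$ variables. The next lemma shows that half of the variables are easy. For $v=(v_1,v_2)\in\mathbb R^{2r}$, let $v^\pm=(v_1\pm v_2)/\sqrt2$.

**Lemma 3.4 (Gap inequality).** *There is $c=c(k)$ such that, with $\zeta=\sqrt{c\eta}$, any two consistent records satisfy*
$$\tfrac12|\partial w|^2\le\langle\partial\omega^+,\partial w^+\rangle+\langle\partial s^-,\partial w^-\rangle+\zeta^2.\tag{3}$$
*If also $\partial\omega^+=0$, then $|\partial w^-|\le\frac23|\partial\omega^-|+\zeta$.*

For $r\ge1$, fix a set $\mathcal N$ of $O(1)$ unit vectors in $\mathbb R^r$ such that every unit vector has inner product at least $5/6$ with one of them. Let $J$ be the least integer with $(2/3)^JR\le\zeta$. For $\theta\in[-R-1,R+1]^r$, the procedure Eval$(\theta)$ makes the following calls to Play, all with $\omega^+=\theta$.

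- Compute records $0,\dots,J$ with $\omega^-_{(0)}=0$ and $\omega^-_{(j+1)}=w^-_{(j)}$. Check consecutive records.
- For each $v\in\mathcal N$, compute a record with $\omega^-=\omega^-_{(J)}+36\zeta v$, called a *probe*. Check it against record $J$.

We take $c_*$ large enough that $36\zeta\le1$, so all these targets are allowed in Lemma 3.3.

**Lemma 3.5 (Canceling half of the subsidy).** *If* Eval$(\theta)$ *finds no witness, then every probe has $|s^-_v|\le65\zeta$, and there are public convex weights $\pi_v$ with $\sum_v\pi_vs_v^-=0$.*

Eval$(\theta)$ returns the remaining subsidy $\psi(\theta)=\sum_v\pi_vs_v^+$. Since $s_v^+=\theta-w_v^+$, we have $|\psi(\theta)-\theta|\le R$.

A single record with a subsidy of order $\sqrt\eta$ could still have an unsubsidized gap of order $\sqrt\eta$. Averaging nearby records whose subsidies cancel exactly removes this first-order error.

**Lemma 3.6 (Averaging).** *Consider finitely many pairwise consistent records, indexed by $a$, with $|\partial\omega^+|\le\sqrt k\,\zeta$ for all pairs and $|s_a^-|\le65\zeta$. If convex weights $\pi_a$ satisfy $\sum_a\pi_as_a=0$, then $\Gamma(\sum_a\pi_az_a,0)=O(\eta)$.*

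> **Algorithm 1: Decentralized learning in rank-$k$ games**
>
> 1. Run the procedure of Lemma 3.1, and stop if it gives an $\varepsilon$-GQRE. Start with an empty witness list.
> 2. Build and factor $\hat C$ by Lemma 3.2. Whenever this or a later step finds a witness, append it to the list, discard all records, and repeat from this step.
> 3. If $r=0$, call Play once and output its profile.
> 4. Put a dyadic grid with cell side in $(\zeta/2,\zeta]$ on $[-R-1,R+1]^r$. Extend $\psi$ from the grid points linearly over the Kuhn triangulation. Find a zero of the extension by bisection (Appendix A.4), calling Eval only where needed and at most once per grid point.
> 5. Take the probes at the vertices of the smallest simplex containing the zero, and check all pairs of them.
> 6. Weight each probe by its $\pi_v$ times the barycentric coordinate of its vertex. Each player outputs the weighted average of its own strategies.

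**Theorem 3.1 (Upper bound).** *Fix $k\ge1$ and let $\varepsilon,\delta\in(0,1/2)$. In every $n\times n$ game of rank at most $k$, with any proper closed convex penalties and any $\lambda_1,\lambda_2>0$, Algorithm 1 outputs an $\varepsilon$-GQRE with probability at least $1-\delta$ after*
$$\tilde O\big(n\,\varepsilon^{-(k+3)/2}\big)$$
*plays.*

*Proof.* The full proof is in Appendices A and B. Lemma 3.2 allows only logarithmically many restarts. Each search makes $\tilde O(\varepsilon^{-(k-1)/2})$ calls to Play, and Lemma 3.6 shows that the output is correct. ∎

## 4 Hard Games

A *centralized learner* adaptively chooses both actions in each play and sees both rewards. It can simulate any pair of decentralized players.

**Theorem 4.1 (Lower bound).** *For each $k\ge1$ there are $c_k,\varepsilon_k,n_k>0$ with the following property. Let $\varepsilon\le\varepsilon_k$ and $n\ge n_k$, and fix penalties with $\max_\Delta g_i-\min_\Delta g_i\le\varepsilon$. Suppose a centralized learner uses at most $N$ plays and outputs an $\varepsilon$-GQRE with probability at least $2/3$, for every $n\times n$ game of rank at most $k$ and every reward distribution allowed in Section 3. Then*
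$$N\ \ge\ c_k\,\frac n{\varepsilon^2}\,\min\{n^{1/k},\varepsilon^{-1/2}\}^{k-1}.$$
*In particular, $N\ge c_k\,n\,\varepsilon^{-(k+3)/2}$ when $n\ge\varepsilon^{-k/2}$.*

The condition on the penalties covers Nash equilibrium, logit players with $\lambda_i\ge(\log n)/\varepsilon$, and total variation or squared Hellinger penalties with $\lambda_i\ge1/\varepsilon$.

*Proof.* The full proof is in Appendix C. We hide each value of a $k$-dimensional discrete Brouwer function in the zero-sum part of the game, where it adds nothing to the rank. A rank-$k$ term forces every approximate equilibrium to locate a zero of the function. A simulation then shows that each value costs $\Omega(n/\varepsilon^2)$ plays on average. ∎

## 5 Conclusions

For large two-player games of fixed rank $k\ge1$ with noisy rewards, the minimax number of plays needed to learn a GQRE is $\tilde\Theta(n\varepsilon^{-(k+3)/2})$. Players who see only their own rewards attain it.

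Our guarantee concerns the output of a protocol that both players follow. We do not bound their regret during the search, and we have not optimized the dependence of the constants on $k$. The exact rate for $k\ge2$ and $n<\varepsilon^{-k/2}$ is not settled here. Neither is the exact rate for noiseless rewards (see Remark C.1).

## References

- Adsul, Garg, Mehta, Sohoni and von Stengel (2021). Fast algorithms for rank-1 bimatrix games. *Operations Research*.
- Alon, Lee, Shraibman and Vempala (2013). The approximate rank of a matrix and its algorithmic applications. *STOC*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Babichenko (2016). Query complexity of approximate Nash equilibria. *J. ACM*.
- Boursier and Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
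- Chen and Deng (2008). Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*.
- Chen and Teng (2007). Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088.
- Dani, Hayes and Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Gavinsky, Lee, Santha and Sanyal (2019). A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.
- Göös and Rubinstein (2018). Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*.
- Goreinov, Tyrtyshnikov and Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*
- Grigoriadis and Khachiyan (1995). A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*
- Hirsch, Papadimitriou and Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
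- Kannan and Theobald (2010). Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*.
- Kocák, Neu, Valko and Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- McKelvey and Palfrey (1995). Quantal response equilibria for normal form games. *Games Econ. Behav.*
- Mehta (2014). Constant rank bimatrix games are PPAD-hard. *STOC*.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Patris and Panageas (2024). Learning Nash equilibria in rank-1 games. *ICLR*.
- Vavasis (1992). Approximation algorithms for indefinite quadratic programming. *Math. Program.*
- Zhao, Shukla, Jain and Subramanian (2025). Efficient decentralized learning of generalized quantal response equilibrium. arXiv preprint.

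## A Proof of Theorem 3.1

Let $\Lambda=c'\log(n/\varepsilon\delta)$ with $c'=c'(k)$ large. By the Azuma–Hoeffding inequality, the average of $O(\Lambda/\kappa^2)$ or more rewards from profiles scheduled in advance is within $\kappa$ of its mean, except with probability $2e^{-\Lambda}$.

### A.1 Proof of Lemma 3.1

Let $\kappa=\varepsilon/3$. While one player repeats a strategy, the other can cycle through its actions and estimate its own payoff vector to within $\kappa/4$ in $\|\cdot\|_\infty$. This takes $O(n\Lambda/\kappa^2)$ plays. Let $y^0$ be uniform. The players proceed as follows.

1. Player 1 obtains an estimate $v^0$ of $Ay^0$ and a response $x^0$ to it.
2. Player 2 obtains an estimate $h^0$ of $B^\top x^0$ and a response $y^1$ to it.
3. Player 1 obtains an estimate $v^1$ of $Ay^1$. If $\|v^1-v^0\|_\infty>\kappa$, it *moves* and lets $x^1$ be a response to $v^1$. Otherwise $x^1=x^0$.
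4. Player 2 obtains an estimate $h^1$ of $B^\top x^1$. It *notices* if $\|h^1-h^0\|_\infty>\kappa$.
5. For $O(\Lambda/\kappa^2)$ plays, player 2 uses $y^1$ if it noticed and $y^0$ otherwise.

If player 1 did not move, then $\|h^1-h^0\|_\infty\le\kappa/2$. So player 2 did not notice, and player 1 knows this.

If player 1 moved, it knows an action $i$ with $|v_i^1-v_i^0|>\kappa$. When player 2 repeats $y^b$, player 1 plays $i$ and estimates its mean reward to within $\kappa/8$. The estimate is within $3\kappa/8$ of $v_i^b$, which determines $b$. In either case, after step 5 both players know whether player 2 noticed.

Suppose it did not. Then $x^1$ and $y^1$ are responses to vectors within $5\kappa/4$ of $Ay^1$ and $B^\top x^1$ respectively. Both gaps at $(x^1,y^1)$ are therefore at most $5\kappa/2<\varepsilon$.

Suppose it did. Then player 1 moved, so the choice between $y^0$ and $y^1$ is a channel to player 1. Player 2 knows an action $j$ with $|h_j^1-h_j^0|>\kappa$, so the choice between $x^0$ and $x^1$ is a channel to player 2. ∎

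### A.2 Proof of Lemma 3.2

We use the following fact (Awerbuch and Kleinberg, 2008). In a matrix of rank $r$, one can efficiently select $r$ rows such that every row is a combination of them with coefficients in $[-2,2]$. Applied to $C$, it gives linear maps $\alpha,\beta:\mathbb R^n\to\mathbb R^k$ with $p^\top Cq=\langle\alpha(p),\beta(q)\rangle$. On differences, $|\alpha(p)|,|\beta(q)|\le8\sqrt k$. These maps are used only in the analysis.

**The rule.** Let $P$ and $Q$ be the $n\times m$ matrices whose columns $p_l$ and $q_l$ are the listed pairs. Every entry of $CQ$, $C^\top P$ and $G^\circ=P^\top CQ$ has the form $p^\top Cq$ for differences $p,q$. Measure these matrices entrywise to an accuracy $\nu$, chosen below, obtaining $X$, $Y$ and $G$. Set the first rows of $X$ and $Y$ to their true value, zero.

Let $\tau=m\nu$, and let $G_\tau$ be $G$ with all singular values at most $\tau$ set to zero. With $\dagger$ denoting the pseudoinverse, define
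$$\hat C=X\,G_\tau^\dagger\,Y^\top,$$
and $\hat C=0$ if $m=0$. Since $\|G-G^\circ\|\le\tau$ in operator norm, we have
$$\operatorname{rank}G_\tau\le k,\qquad\|G_\tau-G^\circ\|\le2\tau,\qquad\|G_\tau^\dagger\|\le1/\tau .$$

The first row and column of $\hat C$ vanish. Hence an entry with $|\hat C_{ij}|>5$ gives the witness $(e_i-e_1,e_j-e_1)$. If there is no such entry, the fact above gives the required factorization.

**Covered pairs are predicted well.** Call a difference $p$ *covered* if $\alpha(p)=\sum_la_l\alpha(p_l)+\nu d$ for some $a,d$ with $|a|^2+|d|^2\le1$. Define covered $q$ in the same way, with $\beta$ and coefficients $a',d'$.

Suppose both are covered. Then $p^\top Cq=a^\top G^\circ a'+O(\nu)$. For $m\ge1$, each coordinate of $X^\top p-G^{\circ\top}a$ and of $Y^\top q-G^\circ a'$ is $O(\nu)$. Thus
$$X^\top p=G_\tau^\top a+E_1,\qquad Y^\top q=G_\tau a'+E_2,\qquad|E_1|,|E_2|=O(\tau).$$
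Substituting,
$$p^\top\hat Cq=a^\top G_\tau a'+a^\top G_\tau G_\tau^\dagger E_2+E_1^\top G_\tau^\dagger G_\tau a'+E_1^\top G_\tau^\dagger E_2=a^\top G^\circ a'+O(\tau).$$
So there is $c_0=c_0(k)$ such that, for every $m\ge0$, covered pairs satisfy
$$|p^\top(C-\hat C)q|\le c_0(m+1)\nu.\tag{4}$$

**Counting witnesses.** Let $\Sigma_P=\nu^2I+\sum_l\alpha(p_l)\alpha(p_l)^\top$, and define $\Sigma_Q$ likewise. A difference $p$ is covered exactly when $\alpha(p)^\top\Sigma_P^{-1}\alpha(p)\le1$. Appending a pair with an uncovered member therefore at least doubles $\det\Sigma_P\det\Sigma_Q$. If each of the first $m$ pairs has an uncovered member, then
$$2^m\le(1+64km/\nu^2)^{2k}.\tag{5}$$

Choose $m_0=O(\log(1/\eta))$ so that (5) fails at $m=m_0$ for all $\nu\ge\eta^2$. Set $\nu=\eta/(2c_0m_0)$, which is at least $\eta^2$ when $c_*$ is large. While $m<m_0$, inequality (4) shows that every witness has an uncovered member. Hence the list never reaches length $m_0$. ∎

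### A.3 Proof of Lemma 3.3

We first add a convex penalty to the implicit exploration bound of Neu (2015).

**Lemma A.1.** *Let $\ell_t\in[0,1]^n$ be determined by the past, and let $\tilde g$ be proper, closed and convex on $\Delta$. A player draws $i_t\sim x_t$ and observes $o_t\in[0,1]$ with mean $\ell_t(i_t)$ given $i_t$ and the past. For $T\ge n\Lambda$ and $\gamma=\sqrt{\Lambda/(nT)}$, let*
$$\hat\ell_t(i)=\frac{o_t\mathbf 1\{i_t=i\}}{x_t(i)+\gamma},\qquad x_t=\arg\min_{x\in\Delta}\Big\{\sum_{t'<t}\langle\hat\ell_{t'},x\rangle+t\,\tilde g(x)+\frac1\gamma\sum_ix(i)\log x(i)\Big\}.$$
*With probability at least $1-(n+1)e^{-\Lambda}$, every $u\in\Delta$ satisfies*
$$\sum_{t\le T}\big[\langle\ell_t,x_t-u\rangle+\tilde g(x_t)-\tilde g(u)\big]\le6\sqrt{nT\Lambda}.$$

*Proof.* Let $L_t(x)=\sum_{t'\le t}[\langle\hat\ell_{t'},x\rangle+\tilde g(x)]+\gamma^{-1}\sum_ix(i)\log x(i)$. The point $x_t$ minimizes $L_{t-1}+\tilde g$, a convex function plus a scaled negative entropy. First-order optimality gives
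$$(L_{t-1}+\tilde g)(x)\ge(L_{t-1}+\tilde g)(x_t)+\gamma^{-1}\mathrm{KL}(x\|x_t).$$
Put $S_t=\sum_i\hat\ell_t(i)$. Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$ and $x_t(i)\hat\ell_t(i)\le1$,
$$\min_x\big\{\langle\hat\ell_t,x\rangle+\gamma^{-1}\mathrm{KL}(x\|x_t)\big\}=-\gamma^{-1}\log\langle x_t,e^{-\gamma\hat\ell_t}\rangle\ge\langle\hat\ell_t,x_t\rangle-\tfrac\gamma2S_t=o_t-\tfrac{3\gamma}2S_t.$$
Hence $\min L_t\ge\min L_{t-1}+\tilde g(x_t)+o_t-\frac{3\gamma}2S_t$. Summing over $t$,
$$\sum_t\big[o_t-\langle\hat\ell_t,u\rangle+\tilde g(x_t)-\tilde g(u)\big]\le\frac{\log n}\gamma+\frac{3\gamma}2\sum_tS_t.$$

The inequality $a/(1+a)\le\log(1+a)$ gives $\gamma\hat\ell_t(i_t)\le\log(1+\gamma o_t/x_t(i_t))$. So the conditional mean of $e^{\gamma\hat\ell_t(i)}$ is at most $e^{\gamma\ell_t(i)}$. By Markov's inequality, $\sum_t\hat\ell_t(i)\le\sum_t\ell_t(i)+\Lambda/\gamma$ for all $i$, except with probability $ne^{-\Lambda}$. By Azuma–Hoeffding, $\sum_t(\langle\ell_t,x_t\rangle-o_t)\le\sqrt{T\Lambda}$, except with probability $e^{-\Lambda}$. The regret is thus at most
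$$\sqrt{T\Lambda}+2\Lambda/\gamma+\tfrac32\,n(\gamma T+\Lambda)\le6\sqrt{nT\Lambda}.\qquad∎$$

**Independent play.** Define the affine map $F_\omega(z)=F(z)+\Phi^\top(\Phi z-\omega)$. Its first block is $-Ay+U(U^\top x-\omega_1)$. From its reward and its own strategy, player 1 has an unbiased observation of the played coordinate of this block. The observation lies in $[-K,K]$ for some $K=O(1)$. The same holds for player 2.

Each player maps its losses affinely to $[0,1]$ and uses Lemma A.1 with $\tilde g=g_i/(2K)$. For a power of two $T=O(n\Lambda/\eta^2)$, the two regret bounds add up to
$$\frac1T\sum_t\big[\langle F_\omega(z_t),z_t-u\rangle+g(z_t)-g(u)\big]\le\eta\qquad\text{for all }u\in\Delta^2.$$

Let $\bar z$ be the average of the $z_t$. Write $z_t-\bar z=(p_t,q_t)$, and put
$$d_t=\big(p_t^\top Aq_t-|U^\top p_t|^2\big)+\big(p_t^\top Bq_t-|V^\top q_t|^2\big).$$
By (1), $d_t=-\langle F_\omega(z_t)-F_\omega(\bar z),z_t-\bar z\rangle$. Since $F_\omega$ is affine and $g$ is convex,
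$$\langle F_\omega(\bar z),\bar z-u\rangle+g(\bar z)-g(u)\le\eta+\frac1T\sum_td_t.\tag{6}$$

**Auditing the run.** Let $\eta'=\eta/(1+\log_2T)$. For a public interval $I\subseteq[T]$, the players estimate the mean of $d_t$ over $I$ to accuracy $\eta'$ as follows. For each $t\in I$ they replay each profile in $\{x_t,\bar x\}\times\{y_t,\bar y\}$ a total of $\lceil N_0/|I|\rceil$ times, where $N_0=O(\Lambda/\eta'^2)$. Each player knows its own quadratic term, so it can estimate the mean of its own bracket and send one rounded number. This costs $\tilde O(n/\varepsilon^2)$ plays.

Suppose the estimate for $I=[T]$ is at most $3\eta$. Then the right side of (6) is at most $5\eta$. The players exchange a rounding $w$ of $\Phi\bar z$ with error at most $\eta$. Since $|\Phi z|\le\sqrt{29k}$ for every profile, $|w|\le R$. With $s=\omega-w$,
$$F_\omega(\bar z)=F(\bar z)-\Phi^\top s+\Phi^\top(\Phi\bar z-w).$$
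Therefore $\Gamma(\bar z,s)\le(5+2R)\eta$, and the procedure returns this record.

Otherwise the players repeatedly halve $I$, keeping the half with the larger estimate. Each step lowers the true mean by at most $2\eta'$. They end at an index $t$ with $d_t\ge3\eta-(1+2\log_2T)\eta'\ge\eta$. Since
$$p_t^\top\hat Cq_t=\langle U^\top p_t,V^\top q_t\rangle\le|U^\top p_t|^2+|V^\top q_t|^2,$$
we get $p_t^\top(C-\hat C)q_t\ge d_t\ge\eta$. The procedure returns the witness $(p_t,q_t)$. ∎

### A.4 Bisection and the total cost

Consider a pass through steps 2–6 with $r\ge1$, up to the first witness if there is one. The grid has $M=O(1/\zeta)$ cells per side. The linear extension of $\psi$ satisfies $|\psi(\theta)-\theta|\le R$, while $|\theta|\ge R+1$ on the boundary of the cube. So on the boundary $\psi$ is homotopic to the identity through nonvanishing maps, and its degree is one.

Evaluate all boundary grid points. Maintain a box whose boundary has been evaluated and has nonzero degree. Cut it in half across a longest side, and evaluate the grid points on the cut. These values determine the extension on the cut. If it vanishes there, stop. Otherwise the degrees of the two halves are determined by known values and add up to the degree of the box, so keep a half of nonzero degree.

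If the process reaches a single cell, all its vertices have been evaluated, and its nonzero degree gives a zero inside it. There are $r$ cuts at each dyadic scale, so the total number of evaluations is $O(M^{r-1}+\log M)$.

Suppose the pass finds no witness. The probes in step 5 come from the vertices of one cell, so they meet the hypotheses of Lemma 3.6. Under the weights of step 6, their $s^-$ components cancel by Lemma 3.5. Their $s^+$ components cancel because the extension of $\psi$ vanishes at the point found. Thus the output $z$ has $\Gamma(z,0)=O(\eta)$. For $r=0$, Lemma 3.3 gives the same conclusion directly. The implied constant does not depend on $c_*$, so a large $c_*$ gives $\Gamma(z,0)\le\varepsilon$.

There are $O(\log(1/\eta))$ passes. Each builds $\hat C$ with $\tilde O(n/\varepsilon^2)$ plays, and makes $\tilde O(\varepsilon^{-(k-1)/2})$ checks and calls to Play. The total is $\tilde O(n\varepsilon^{-(k+3)/2})$ plays. The players halt in any case when this budget is reached.

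Until a concentration bound fails, the run follows this analysis. It uses at most $(n\Lambda/\varepsilon)^{O(1)}$ such bounds, each failing with conditional probability at most $2e^{-\Lambda}$. For large $c'$, the union bound is at most $\delta$. ∎

## B Gap Function Analysis

For a record, write $\mathcal G=F(z)-\Phi^\top s$. For two consistent records, (1), (2), $|\Phi\,\partial z-\partial w|\le2\eta$ and $|\partial s|=O(1)$ give
$$\langle\partial\mathcal G,\partial z\rangle=-\langle\partial w_1,\partial w_2\rangle-\langle\partial s,\partial w\rangle+O(\eta).\tag{7}$$

**Proof of Lemma 3.4.** Take $u=z'$ in $\Gamma(z,s)$ and $u=z$ in $\Gamma(z',s')$, and add. The penalty terms are finite and cancel, so $\langle\partial\mathcal G,\partial z\rangle\le O(\eta)$. Now substitute into (7) the identities
$$\langle\partial w_1,\partial w_2\rangle=\tfrac12\big(|\partial w^+|^2-|\partial w^-|^2\big),$$
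$$\langle\partial s,\partial w\rangle=\langle\partial\omega^+,\partial w^+\rangle-|\partial w^+|^2+\langle\partial s^-,\partial w^-\rangle .$$
This proves (3) for a suitable $c$.

If $\partial\omega^+=0$, substitute $\partial s^-=\partial\omega^--\partial w^-$ in (3) to get
$$\tfrac32|\partial w^-|^2\le|\partial\omega^-|\,|\partial w^-|+\zeta^2 .$$
The second claim follows, since $a^2\le ab+b'^2$ implies $a\le b+b'$ for nonnegative numbers. ∎

**Proof of Lemma 3.5.** We have $s^-_{(j)}=\omega^-_{(j)}-\omega^-_{(j+1)}$ and $s^-_{(j+1)}=w^-_{(j)}-w^-_{(j+1)}$. Lemma 3.4 gives $|s^-_{(j+1)}|\le\frac23|s^-_{(j)}|+\zeta$. Hence
$$|s^-_{(J)}|\le(2/3)^JR+3\zeta\le4\zeta .$$
For the probe in direction $v$, Lemma 3.4 gives $|w_v^--w^-_{(J)}|\le25\zeta$. Therefore
$$|s_v^--36\zeta v|\le29\zeta,$$
and so $|s_v^-|\le65\zeta$. For every unit vector $d$, some $v\in\mathcal N$ has $\langle d,s_v^-\rangle\ge30\zeta-29\zeta>0$. No hyperplane can then strictly separate $0$ from the vectors $s_v^-$, so $0$ lies in their convex hull. These vectors are public, and both players select the weights by the same rule. ∎

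**Proof of Lemma 3.6.** For each pair of records, (3) gives
$$|\partial w|\le2\big(|\partial\omega^+|+|\partial s^-|\big)+\sqrt2\,\zeta=O(\zeta).$$
Since $\partial s^+=\partial\omega^+-\partial w^+$, also $|\partial s|=O(\zeta)$. By (7), $|\langle\partial\mathcal G,\partial z\rangle|=O(\eta)$.

Let $\bar z=\sum_a\pi_az_a$. The subsidies cancel and $F$ is linear, so $\sum_a\pi_a\mathcal G_a=F(\bar z)$. For every $u$,
$$\langle F(\bar z),\bar z-u\rangle=\sum_a\pi_a\langle\mathcal G_a,z_a-u\rangle-\frac12\sum_{a,a'}\pi_a\pi_{a'}\langle\mathcal G_a-\mathcal G_{a'},z_a-z_{a'}\rangle .$$
Convexity of $g$ now gives $\Gamma(\bar z,0)\le\sum_a\pi_a\Gamma(z_a,s_a)+O(\eta)=O(\eta)$. ∎

## C Proof of Theorem 4.1

Under the condition on the penalties, an $\varepsilon$-GQRE is a $2\varepsilon$-Nash equilibrium.

For $k=1$, the standard bandit argument applies (Auer et al., 2002). Let $A_{ij}=\frac12+8\varepsilon\mathbf 1\{i=i^*\}$ and $B_{ij}=1-A_{ij}$, with complementary Bernoulli rewards and $i^*$ uniform in $[n]$. This game has rank zero, and a correct output has $x(i^*)\ge3/4$. A learner given fair coins instead succeeds with probability at most $1/n$. The KL divergence from that experiment to the true one, averaged over $i^*$, is $O(N\varepsilon^2/n)$. Pinsker's inequality gives $N=\Omega(n/\varepsilon^2)$.

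From now on let $k\ge2$.

### C.1 The games

Let $\mathcal E=\{0,\pm e_1,\dots,\pm e_k\}\subset\mathbb R^k$. A *Brouwer function* is a map $\varphi:[M]^k\to\mathcal E$ such that:

- $v+\varphi(v)\in[M]^k$ for all $v$;
- $\|\varphi(v)-\varphi(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

Every Brouwer function has a zero.

**Theorem C.1 (Chen and Teng, 2007, Theorem 2.2).** *There is a constant $c_1$ such that, for $k\ge2$ and all sufficiently large $M$, any randomized algorithm that finds a zero of every Brouwer function on $[M]^k$ makes at least $(M/c_1^k)^{k-1}$ queries in expectation on some input.*

Set
$$\varepsilon'=32k\varepsilon,\qquad\rho=2^{k+3}k\,\varepsilon',\qquad L=\Big\lfloor\frac n{2^k(2k+1)}\Big\rfloor,\qquad M=\big\lfloor\min\{L^{1/k},(2\rho)^{-1/2}\}\big\rfloor .$$
We choose $n_k$ and $\varepsilon_k$ so that $M$ is as large as needed. To each $v\in[M]^k$, assign the point $p_v\in(-1,1)^k$ with coordinates $(2v_j-M-1)/M$, and an independent uniform label $\ell_v\in[L]$.

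Player 1's actions are pairs $(v,t)\in[M]^k\times\{\pm1\}^k$. Player 2's actions are triples $(b,\sigma,\ell)\in\{\pm1\}^k\times\mathcal E\times[L]$. Each player has at most $n$ actions, and we pad with duplicates. Given a Brouwer function $\varphi$, define
$$S=\langle p_v,b\rangle-\tfrac12|p_v|^2-\rho\,\mathbf 1\{(\sigma,\ell)=(\varphi(v),\ell_v)\},$$
$$A'=S+\langle t,\sigma\rangle,\qquad B'=-S+2\langle t,b\rangle .$$
The quadratic term confines best responses to neighboring grid points, as in the examples of Kannan and Theobald (2010).

The game is $A=\frac12+A'/(16k)$, $B=\frac12+B'/(16k)$. Since $A+B=1+\langle t,\sigma+2b\rangle/(16k)$, its rank is at most $k$.

Without the indicator term, the payoffs are known numbers $A^0,B^0\in[\frac14,\frac34]$. The rewards are $A^0-\xi/4$ and $B^0+\xi/4$, where $\xi\in\{\pm1\}$ is a fresh coin. Its mean is $\mu=\rho/(4k)$ if $(\sigma,\ell)=(\varphi(v),\ell_v)$, and zero otherwise. These rewards lie in $[0,1]$ and have the right means.

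**Lemma C.1 (Equilibria locate zeros).** *In a $2\varepsilon$-Nash equilibrium, let $\bar b$ be the mean of $b$. Then the set $\mathcal V=\{v:\|p_v-\bar b\|_\infty<2/M\}$ has at most $2^k$ points and contains a zero of $\varphi$.*

*Proof.* The profile is an $\varepsilon'$-Nash equilibrium of $(A',B')$. Each payoff is additive over that player's components: $v$ and $t$ for player 1, and $b$ and $(\sigma,\ell)$ for player 2. So we may consider deviations in one component at a time. Bars denote means.

In each coordinate, $\mathcal V$ allows at most two consecutive indices. Thus $|\mathcal V|\le2^k$, and any two of its points are at $\ell_\infty$ distance at most one.

The point $p_v$ nearest to $\bar b$ is within $1/M$ of it in every coordinate. Compared with that choice, any $v\notin\mathcal V$ costs player 1 at least $3/(2M^2)-\rho\ge2\rho$. So the probability $\epsilon_1$ that $v\notin\mathcal V$ satisfies $\epsilon_1\le\varepsilon'/(2\rho)\le2^{-k-2}$.

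Some pair $(\sigma,\ell)$ earns player 2 at least $\rho(1-\epsilon_1)2^{-k}$ from the indicator term. A pair with $\sigma\notin\varphi(\mathcal V)$ earns at most $\rho\epsilon_1$, which is smaller by at least $\rho2^{-k-1}$. So the probability $\epsilon_2$ that $\sigma\notin\varphi(\mathcal V)$ satisfies $\epsilon_2\le2^{k+1}\varepsilon'/\rho=1/(4k)$.

Suppose $0\notin\varphi(\mathcal V)$. The set $\varphi(\mathcal V)$ contains no two opposite vectors, so it has at most $k$ elements. One of them, say $\chi e_j$ with $\chi=\pm1$, has probability at least $(1-\epsilon_2)/k$, while $-\chi e_j$ has probability at most $\epsilon_2$. Hence $\chi\bar\sigma_j\ge1/(2k)$.

By always choosing $t_j=\chi$, player 1 would gain $(1-\chi\bar t_j)\,\chi\bar\sigma_j$. Therefore $\chi\bar t_j\ge1-2k\varepsilon'\ge3/4$.

By always choosing $b_j=\chi$, player 2 would gain
$$(1-\chi\bar b_j)\,\chi(2\bar t_j-\bar p_j)\ge\tfrac12(1-\chi\bar b_j).$$
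Therefore $\chi\bar b_j\ge1-2\varepsilon'\ge1-1/M$.

It follows that every $v\in\mathcal V$ has $v_j=M$ if $\chi=1$, and $v_j=1$ if $\chi=-1$. But some $v\in\mathcal V$ has $\varphi(v)=\chi e_j$, contradicting $v+\varphi(v)\in[M]^k$. ∎

### C.2 Simulating plays with few queries

A learner can gather partial information about many values of $\varphi$ at once. The next lemma shows that this gives it no advantage. The proof uses a simulation that postpones its queries, in the spirit of Gavinsky et al. (2019). Let $D=\log((2k+1)M^k)$. For large $M$, we have $D+1\le L/4$.

**Lemma C.2 (Simulation).** *For every $\varphi$, any $N$ adaptive plays of the random game above can be simulated, with exactly the right distribution, using at most $12\mu^2N/L+D+3$ queries to $\varphi$ in expectation.*

*Proof.* A play amounts to requesting the coin at some $(v,\sigma,\ell)$. The labels are independent, so we simulate each $v$ separately.

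A *history* $h$ at $v$ is a list of triples $(\sigma,\ell,\xi)$, and $|h|$ is its length. Given the requests, the answers in $h$ have probability $2^{-|h|}Z_{\varphi(v)}(h)$, where
$$Z_\sigma(h)=\frac1L\sum_{\ell=1}^L\ \prod_{(\sigma,\ell,\xi)\in h}(1+\mu\xi).$$
For any next request, $Z_\sigma(h)$ is the average of $Z_\sigma$ over the two possible extensions of $h$.

Let $X_\sigma(h)$ be the sum of the answers to requests with first component $\sigma$. Using $a\ge1+\log a$ and $\log(1+\mu\xi)\ge\mu\xi-\mu^2$, we get
$$Z_\sigma(h)\ge1+\big(\mu X_\sigma(h)-\mu^2|h|\big)/L.\tag{8}$$

Call $h$ *typical* if all its prefixes $h_0$, including $h$ itself, satisfy $\mu X_\sigma(h_0)\ge-\mu^2|h_0|-D$ for all $\sigma$. True answers have nonnegative conditional mean, so $\exp(-\mu X_\sigma(h)-\mu^2|h|)$ is a supermartingale. By Ville's inequality, the history at $v$ ever becomes atypical with probability at most $(2k+1)e^{-D}=M^{-k}$.

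Set $W(\emptyset)=1$. For each one-step extension $h'$ of $h$, set $W(h')=W^+(h)$, where
$$W^+(h)=\mathbf 1\{h\text{ typical}\}\cdot\max\Big\{0,\ 1-\frac{2\mu^2(|h|+1)+D+1}L\Big\}.$$
Then $W^+(h)\le W(h)$. By (8), $W\le Z_\sigma$ for every $\sigma$.

**The simulator.** Each $v$ starts *closed*. At a request with history $h$, a closed $v$ stays closed with probability $W^+(h)/W(h)$, and in that case the answer is a fair coin. Otherwise the simulator queries $\varphi(v)$, and $v$ is *open* from then on. At an open $v$, including one just opened, it chooses the extension $h'$ with probability
$$\frac{Z(h')-W^+(h)}{2\,(Z(h)-W^+(h))},\qquad Z=Z_{\varphi(v)}.$$

We claim that the answers $h$ occur with $v$ closed with probability $2^{-|h|}W(h)$, and with $v$ open with probability $2^{-|h|}(Z(h)-W(h))$. Suppose this holds for $h$. After the decision whether to open, the two masses are $2^{-|h|}W^+(h)$ and $2^{-|h|}(Z(h)-W^+(h))$. In particular, a zero denominator occurs with probability zero. The answer rules then give the claim for $h'$. The two masses add up to $2^{-|h|}Z(h)$, so the simulation is exact.

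**Counting queries.** Every opening is of one of four kinds.

1. At an empty history. These contribute at most $M^k(D+2)/L\le D+2$ in expectation.
2. At an atypical history. These contribute at most $1$ in expectation.
3. At a nonempty typical history with $W(h)\ge1/2$. Each play causes such an opening with probability at most $4\mu^2/L$.
4. At a typical history with $W(h)<1/2$. Then $|h|>L/(8\mu^2)$, which happens for at most $8\mu^2N/L$ points $v$.

Adding the four bounds proves the lemma. ∎

### C.3 Completing the proof

Given query access to a Brouwer function $\varphi$, simulate the learner by Lemma C.2. Compute $\mathcal V$ from its output and query all points of $\mathcal V$. By Lemma C.1, this finds a zero with probability at least $2/3$. Repeat independently until a zero is found. Theorem C.1 gives
$$\tfrac32\big(12\mu^2N/L+D+3+2^k\big)\ge(M/c_1^k)^{k-1}.$$
Since $D=O(\log M)$ and $k\ge2$, for large $M$ we obtain
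$$N=\Omega\big(L\,M^{k-1}/\mu^2\big)=\Omega\Big(\frac n{\varepsilon^2}\min\{n^{1/k},\varepsilon^{-1/2}\}^{k-1}\Big).\qquad∎$$

**Remark C.1 (Noiseless rewards).** If rewards equal the matrix entries, the simulator can draw $\ell_v$ itself and query $\varphi(v)$ only when the label $\ell_v$ is first tried at $v$. Each play does this with probability at most $2/L$ until $L/2$ labels have been tried at $v$, and at most $2N/L$ points reach that stage. So the expected number of queries is at most $4N/L$. For $k\ge2$, small $\varepsilon$ and $n\ge\varepsilon^{-k/2}$, the same reduction gives $N=\Omega(n\,\varepsilon^{-(k-1)/2})$. The noiseless exponent therefore lies between $(k-1)/2$ and $(k+3)/2$.
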